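# Bayesian Student-$t$ linear regression with any number of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gagnon and Hayashi (2023) found the limit of the posterior distribution in Student-$t$ linear regression when a few outliers move to infinity. We obtain the optimal rate of this convergence, uniformly over the paths of the outliers, under conditions that cannot be weakened. We then remove the bound on the number of outliers and describe the posterior below, at and beyond the breakdown threshold. Finally, we let the degrees of freedom be unknown. If their prior reaches down to zero, a single outlier can make the scale collapse and the posterior of the coefficients become discrete.

## 1 Introduction

Consider a data set $(x_i,y_i)_{i=1}^n$, with fixed covariate vectors $x_i\in\mathbb R^p$ and responses $y_i\in\mathbb R$, analysed with the model $Y_i=x_i^T\beta+\sigma\varepsilon_i$. The errors are independent of each other and of $(\beta,\sigma)$, and have the Student density
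$$f(z)=c\,(\gamma+z^2)^{-(\gamma+1)/2},$$
where $c$ is the normalizing constant. The degrees of freedom $\gamma$ may be any positive real number. The design matrix $X$ has rank $p$; categorical covariates and repeated rows are allowed.

The behaviour of such models when some responses diverge is the subject of the theory of conflict resolution, reviewed by O'Hagan and Pericchi (2012). Building on Gagnon et al. (2020), Gagnon and Hayashi (2023, Theorem 1) proved that each outlier is replaced in the limit by a factor $\sigma^\gamma$ in the posterior density. They assume continuous covariates, an integer $\gamma$, outliers of comparable sizes and two bounds on the number of outliers.

Gagnon (2025) obtained the same limit for regularly varying errors and certain light-tailed proper priors. He needs only one bound, whose necessity he examined numerically. Arashi and Sadeghkhani (2026) treat multivariate responses under a specific proper prior and allow outliers of different sizes. For one response they show that their bound is sharp, except in the case of equality. They also show that a prior on finitely many values of $\gamma$ leads to the smallest one. Hamura et al. (2024) have a related threshold for contamination models. For breakdown points of the corresponding M-estimators, see Mizera and Müller (1999) and He et al. (2000).

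To our knowledge, these works leave three questions open. How fast does the posterior converge? What does it look like when the bounds fail? What happens under a general prior on $\gamma$?

Section 2 records when the posterior is proper. In Section 3 we answer the first question, with a theorem that contains that of Gagnon and Hayashi (2023). For the usual improper priors, its conditions are necessary and its rate is attained.

In Section 4 we allow any number of outliers. For those same priors and every linear path, we find an asymptotic equivalent of the marginal likelihood and an approximation of the posterior in total variation (TV). There are three regimes, and the known limit is a special case of the first.

Section 5 concerns unknown degrees of freedom. The outcome is governed by the lower end of the support of their prior, and it changes in nature when that end is zero. Throughout, $n$ and the covariates stay fixed. All proofs are in Appendix A.

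## 2 Properness

Write $\varphi_\sigma(r):=\sigma^{-1}f(r/\sigma)$ and, for $S\subseteq\{1,\dots,n\}$,
$$L_S(\beta,\sigma;y):=\prod_{i\in S}\varphi_\sigma(y_i-x_i^T\beta).$$
We omit $S$ when it contains all indices. Given a prior density $\pi$, the posterior density is $\pi(\cdot\mid y):=\pi L/m(y)$, where $m(y):=\iint\pi L\,\mathrm d\beta\,\mathrm d\sigma$.

We call $\pi(\beta,\sigma)=\sigma^{q-1}$, $q\in\mathbb R$, a *power prior*. The usual Jeffreys prior has $q=0$ and the flat prior has $q=1$. Let
$$h(y):=\min_\beta\#\{i:y_i\ne x_i^T\beta\}.$$

**Proposition 1.** *Under a power prior, the posterior is proper if and only if $0<n-p-q<(\gamma+1)h(y)$.*

Conditions of this kind go back to Fernández and Steel (1999), and we include this one for later use. It shows that exact fits must be restricted. We say that the data are in *general position* if any $p$ covariate vectors are linearly independent and no $p+1$ non-outlying points lie on one regression hyperplane. This is how we read the continuity assumption of Gagnon and Hayashi (2023).

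## 3 Robustness

Split the indices into a set $O$ of $\ell\ge1$ outliers and a set $K$ of non-outliers, whose responses are fixed. In this section, we only require that
$$\omega:=\min_{i\in O}|y_i|\to\infty .$$
The signs and relative sizes of the outliers are arbitrary. The candidate limit is
$$\pi_\infty:=\pi\,\sigma^{\gamma\ell}L_K/m_\infty,\qquad m_\infty:=\iint\pi\,\sigma^{\gamma\ell}L_K\,\mathrm d\beta\,\mathrm d\sigma .$$
The prior is not almost everywhere zero and, for some real $q_0,q_1$, satisfies
$$\pi(\beta,\sigma)\le C\bar\pi(\sigma),\qquad \bar\pi(\sigma):=\sigma^{q_0-1}1\{\sigma\le1\}+\sigma^{q_1-1}1\{\sigma>1\}.\tag{1}$$

For a set of indices $Z$, let $\operatorname{span}(Z)$ be the span of the $x_i$, $i\in Z$. Call $Z\subseteq K$ *exact* if some $\beta$ satisfies $y_i=x_i^T\beta$ for all $i\in Z$. Define
$$h_*:=\min_{Z\text{ exact}}\big[\,|K\setminus Z|+\#\{i\in O:x_i\in\operatorname{span}(Z)\}\,\big].$$
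We use three conditions.

- **(C1)** $\delta:=n-p-q_1-(\gamma+1)\ell>0$.
- **(C2)** For every $v\ne0$, $\ \#\{i\in K:x_i^Tv\ne0\}>\#\{i\in O:x_i^Tv\ne0\}$.
- **(C3)** $(\gamma+1)h_*>n-p-q_0$.

The first keeps $\sigma$ from exploding. The second keeps $\beta$ from following the outliers; counts of this type also govern M-estimators in fixed designs (Mizera and Müller, 1999). The third keeps $\sigma$ from collapsing onto an exact fit. Put
$$\rho(\omega):=\begin{cases}\omega^{-1}&\text{if }\delta>1,\\ \omega^{-1}\log\omega&\text{if }\delta=1,\\ \omega^{-\delta}&\text{if }0<\delta<1,\end{cases}\qquad\qquad g:=\sum_{i\in O}\frac{x_i}{y_i}.$$

**Theorem 1.** *Assume (1) and (C1)–(C3).*

**(a)** *There are constants $C',\omega_0$, not depending on the outlying responses, such that for $\omega\ge\omega_0$ both $\pi(\cdot\mid y)$ and $\pi_\infty$ are proper and*
$$\Big|\frac{m(y)}{\prod_{i\in O}f(y_i)}-m_\infty\Big|+\|\pi(\cdot\mid y)-\pi_\infty\|_{\rm TV}\le C'\rho(\omega).$$
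*The posterior density also converges pointwise to $\pi_\infty$.*

**(b)** *If $\delta>1$, then, with expectations taken under $\pi_\infty$,*
$$\|\pi(\cdot\mid y)-\pi_\infty\|_{\rm TV}=\frac{\gamma+1}{2}\,\mathbb E\big|g^T\beta-\mathbb E[g^T\beta]\big|+o(1/\omega).$$

*For a power prior, with $q_0=q_1=q$, the rate and the conditions are optimal:*

**(c)** *The TV distance is of exact order $\rho(\omega)$ along every sequence on which $\omega\|g\|$ is bounded away from zero.*

**(d)** *If one of (C1)–(C3) fails, then either $m_\infty=\infty$, or there is a sequence with $\omega\to\infty$ along which the posterior is improper or does not converge weakly to $\pi_\infty$.*

The hypothesis of (c) holds, for example, when the model has an intercept and the outliers have the same sign.

In general position with $|K|\ge p$, we have $h_*=n-\ell-p+1$, and the three conditions become
$$(\gamma+1)\ell<n-p-q_1,\qquad 2\ell\le n-p,\qquad(\gamma+1)(\ell-1)<\gamma(n-p)+q_0 .$$
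If $\gamma\ge1$ and $q_0,q_1\ge0$, the first implies the other two.

Gagnon and Hayashi (2023) assume (1) with $(q_0,q_1)=(0,1)$, together with $\delta\ge1$ and $\ell\le n/2-p+1/2$. The last assumption can therefore be deleted. For instance, with $n=100$, $p=40$, $\gamma=1$ and the Jeffreys prior, their theorem covers 10 outliers, whereas the exact maximum is 29.

Because repeated rows are allowed, Theorem 1 also covers the prior of Gagnon (2025, Theorem 1). There, $\beta\mid\sigma\sim\mathcal N(0,\sigma^2I_p)$ and $\sigma^2$ is inverse-gamma with shape $a_0$. For each coordinate vector $e_j$, append $\ell+1$ artificial non-outliers $(e_j,0)$, and divide the prior by their likelihood. The posterior is unchanged, and the new prior satisfies (1) with $q_1=\ell p-2a_0$ and any $q_0$. Then (C2) holds, (C3) holds for large $q_0$, and $\delta=n+2a_0-(\gamma+1)\ell$. We recover the Student case of his result, now with a rate and along arbitrary paths.

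## 4 Breakdown

We now drop (C1)–(C3). Let
$$y=a+\omega b,\qquad\omega\to\infty,$$
with arbitrary $a,b\in\mathbb R^n$. The outliers are the observations with $b_i\neq0$. Write $h:=h(b)$, and let $V$ be the set of vectors $v$ attaining the minimum in $h(b)$. For $v\in V$, define
$$S_v:=\{i:b_i=x_i^Tv\},\qquad w_v:=\prod_{i\notin S_v}|b_i-x_i^Tv|^{-(\gamma+1)} .$$
Thus $S_v$ is a largest group of observations that remain compatible as $\omega$ grows. Its covariate vectors span $\mathbb R^p$, since otherwise $v$ could be moved to fit one more coordinate of $b$. In particular, $V$ is finite.

**Theorem 2.** *Consider a power prior, and assume that the posterior is proper for all large $\omega$. Let $\delta_b:=n-p-q-(\gamma+1)h$.*

**(a)** *If $\delta_b>0$, then $m_v:=\iint\sigma^{q-1+\gamma h}L_{S_v}(\beta,\sigma;a)\,\mathrm d\beta\,\mathrm d\sigma$ is finite for each $v\in V$, and*
$$m(y)\sim c^h\omega^{-(\gamma+1)h}\sum_{v\in V}w_vm_v .$$
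*The posterior is within $o(1)$ in TV of the law of $(\omega v+\beta',\sigma')$. Here $v$ is drawn with probability proportional to $w_vm_v$, and $(\beta',\sigma')$ is then drawn from the normalized integrand of $m_v$.*

**(b)** *If $\delta_b=0$, then, with $J_v:=\int\prod_{i\in S_v}f(x_i^Tz)\,\mathrm dz$,*
$$m(y)\sim c^h\omega^{-(\gamma+1)h}(\log\omega)\sum_{v\in V}w_vJ_v .$$
*The posterior is within $o(1)$ in TV of the law of $(\omega v+\omega^Uz,\ \omega^U)$. Here $U$ is uniform on $(0,1)$ and independent of $(v,z)$, whose density is proportional to $w_v\prod_{i\in S_v}f(x_i^Tz)$.*

**(c)** *If $\delta_b<0$, then $m(b)<\infty$ and $m(y)\sim\omega^{p+q-n}m(b)$. The posterior of $(\beta,\sigma)/\omega$ converges in TV to $\pi(\cdot\mid b)$.*

On a given path, the posterior therefore converges to $\pi_\infty$ if and only if $V=\{0\}$ and $\delta_b>0$. The theorem also describes every way in which this can fail.

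When $\delta_b>0$, the largest compatible groups share the posterior mass. This extends a familiar feature of heavy-tailed location models (O'Hagan and Pericchi, 2012). For example, in a one-way layout with $\delta_b>0$, suppose that the only outlier lies in a group of size two. Then half of the mass follows it, however large $n$ is.

When $\delta_b=0$, the scale diverges at a random polynomial rate. When $\delta_b<0$, both parameters are of order $\omega$, and $a$ is forgotten entirely. In the numerical design of Gagnon and Hayashi (2023), with $n=20$, $p=2$ and $q=0$, three outliers give $\delta_b=15-3\gamma$. The three regimes then occur at $\gamma=4$, $5$ and $6$.

## 5 Unknown degrees of freedom

Now give $\gamma$ a proper prior $G$ on $(0,\infty)$, independent of $(\beta,\sigma)$. Let $\gamma_0\ge0$ be the infimum of its support.

Call $B\subseteq\{1,\dots,n\}$ a *basis* if $|B|=p$ and the submatrix $X_B$ is invertible. Its *elemental fit* is $\beta_B:=X_B^{-1}y_B$, with residuals $r_i^B:=y_i-x_i^T\beta_B$.

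**Theorem 3.**

**(a)** *Suppose that $\gamma_0>0$ and that (1) and (C1)–(C3) hold at $\gamma=\gamma_0$. As $\min_{i\in O}|y_i|\to\infty$, $\gamma\to\gamma_0$ in posterior probability. The posterior of $(\beta,\sigma)$ converges in TV to $\pi_\infty$ computed with $\gamma=\gamma_0$.*

**(b)** *Suppose that $\gamma_0>0$ and that the hypotheses of Theorem 2(c) hold at $\gamma=\gamma_0$. The posterior of $(\beta/\omega,\sigma/\omega,\gamma)$ converges in TV to the posterior of $(\beta,\sigma,\gamma)$ given the responses $b$.*

**(c)** *Suppose that $\pi(\beta,\sigma)=1/\sigma$ and that $G$ has a density $G'(\gamma)\sim g_0\gamma^{\alpha-1}$ as $\gamma\to0$, with $g_0,\alpha>0$. Let $y=a+\omega b$ with $\ell\ge1$ and $V=\{0\}$. Assume that any $p$ covariate vectors are linearly independent and that, for large $\omega$, no $p+1$ data points lie on one regression hyperplane. Then the posterior is proper for large $\omega$ and, under it,*
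$$(\beta,\ \gamma\log\omega,\ \sigma^\gamma)\longrightarrow(\beta_{\mathcal B},\,T,\,U)\quad\text{in distribution}.$$
*The three limits are independent, with*
$$T\sim\mathrm{Gamma}(n-p+\alpha-1,\ \text{rate }\ell),\qquad U\sim\mathrm{Beta}(n-p,\ p+1),$$
*and $\mathcal B$ is a random basis contained in $K$, with*
$$\mathbb P(\mathcal B=B)\ \propto\ W_B:=|\det X_B|^{-1}\prod_{i\in K\setminus B}|r_i^B|^{-1}.$$

Parts (a) and (b) show that the breakdown threshold depends on $G$ only through $\gamma_0$. For finitely supported $G$, the concentration in (a) was observed by Arashi and Sadeghkhani (2026, Remark 5).

Part (c) covers exponential and gamma priors, and the independence Jeffreys prior of Fonseca et al. (2008), for which $\alpha=1/2$. With one outlier, $V=\{0\}$ as soon as $n\ge p+2$. That outlier drives $\sigma$ to zero, since $\log\sigma/\log\omega\to(\log U)/T<0$. The coefficients concentrate on the hyperplanes through $p$ non-outliers, with weights that depend neither on $G$ nor on the outliers. In the location model, these weights resemble the criterion of the mode-myriad estimator (Gonzalez and Arce, 2001).

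The natural small parameter in (c) is $1/\log\omega$, so the collapse concerns very remote outliers. Under the conditions of (a), bounding the support of $G$ away from zero prevents it.

## A Proofs

Write $\kappa:=\gamma+1$ and $r_i(\beta):=y_i-x_i^T\beta$. For a power prior, write $\nu:=n-p-q$. The constants implied by $\lesssim$ and $\asymp$ do not depend on $\beta$, $\sigma$, $\omega$ or the outlying responses. We have
$$\varphi_\sigma(r)\asymp\sigma^\gamma(\sigma+|r|)^{-\kappa}\asymp\sigma^{-1}\max(1,|r|/\sigma)^{-\kappa}.$$
There are finitely many sets of indices, so we can fix $A$ such that, for all $i$, $J$ and $\beta$,
$$|x_i^T\beta|\le A\max_{j\in J}|x_j^T\beta|\qquad\text{whenever }x_i\in\operatorname{span}(J).\tag{2}$$
An empty maximum is zero.

Given $\beta$, scan the observations by increasing $|r_i(\beta)|$, breaking ties by index. Retain an observation if its covariate vector is outside the span of those already retained. The retained set is a basis. Let $D_B$ be the set of $\beta$ that produce $B$; these *cells* form a Borel partition of $\mathbb R^p$.

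The scan is the standard greedy algorithm for matroids. The idea of partitioning the coefficient space and integrating with $p$ of the likelihood terms is used in Gagnon et al. (2020) and Gagnon and Hayashi (2023), with different sets.

**Lemma 1.** *On $D_B$, $|r_i^B|\le(1+A)|r_i(\beta)|$ for every $i$. Moreover, uniformly in $y$ and $\sigma$,*
$$\int_{D_B}L\,\mathrm d\beta\ \lesssim\ T_B(\sigma)\ \lesssim\ \int L\,\mathrm d\beta,$$
*where*
$$T_B(\sigma):=\prod_{i\notin B}\varphi_\sigma(r_i^B)\asymp\sigma^{p-n}P_B(\sigma)^{-\kappa},\qquad P_B(\sigma):=\prod_{i=1}^n\max(1,|r_i^B|/\sigma).$$

*Proof of Lemma 1.* Each $x_i$ lies in the span of the $x_j$ with $j\in B$ and $|r_j(\beta)|\le|r_i(\beta)|$. For $j\in B$, we have $x_j^T(\beta-\beta_B)=-r_j(\beta)$. By (2), $|x_i^T(\beta-\beta_B)|\le A|r_i(\beta)|$, which gives the first claim. Hence
$$L\lesssim T_B(\sigma)\prod_{j\in B}\varphi_\sigma(r_j(\beta))\qquad\text{on }D_B.\tag{3}$$
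The product integrates to $|\det X_B|^{-1}$. For the other inequality, note that $L\asymp\sigma^{-p}T_B(\sigma)$ on the ball $\|\beta-\beta_B\|\le\sigma$. ∎

*Proof of Proposition 1.* By the first claim of Lemma 1, the minimum in $h(y)$ is attained at an elemental fit. The second claim then shows that $\int L\,\mathrm d\beta$ is of order $\sigma^{p-n+\kappa h(y)}$ on $(0,1]$ and of order $\sigma^{p-n}$ on $(1,\infty)$. Multiply by $\sigma^{q-1}$ and integrate. ∎

*Proof of Theorem 1.* Define
$$F:=\frac{L}{\prod_{i\in O}f(y_i)},\qquad F_\infty:=\sigma^{\gamma\ell}L_K,\qquad R:=\frac F{F_\infty}=\prod_{i\in O}\Big(\frac{\gamma+y_i^2}{\gamma\sigma^2+r_i(\beta)^2}\Big)^{\kappa/2},$$
and $\xi:=\max_{i\in O}|x_i^T\beta|$. Let $\psi(\sigma):=\sigma^{p-n+\kappa h_*}$ for $\sigma\le1$ and $\psi(\sigma):=\sigma^{p-n+\kappa\ell}$ for $\sigma>1$. The function $\bar\pi\psi$ is integrable on $(0,1]$ by (C3), and it equals $\sigma^{-\delta-1}$ on $(1,\infty)$. We take $\omega$ large throughout.

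**Step 1: the limit.** We show that
$$\int F_\infty\,\mathrm d\beta\lesssim\psi(\sigma),\qquad\int\xi F_\infty\,\mathrm d\beta\lesssim(1+\sigma)\psi(\sigma).\tag{4}$$
By (C2), $X_K$ has rank $p$, so Lemma 1 applies to the non-outliers alone. In this step, the cells are those of that smaller data set.

Fix a basis $B\subseteq K$ and let $Z:=\{i\in K:r_i^B=0\}$. The product $\sigma^{\gamma\ell}\prod_{i\in K\setminus B}\varphi_\sigma(r_i^B)$ is of order $\sigma^{p-n+\kappa\ell}$ for $\sigma>1$, and of order $\sigma^{p-n+\kappa(\ell+|K\setminus Z|)}$ for $\sigma\le1$. Since $Z$ is exact, $h_*\le\ell+|K\setminus Z|$. The product is thus $\lesssim\psi(\sigma)$, which proves the first bound.

For the second bound, let $\beta$ be in the cell of $B$, take $i\in O$ and write $x_i=\sum_{j\in B}c_jx_j$. Suppose that $c_j\neq0$. Choose $v$ with $x_j^Tv=1$ and orthogonal to the other vectors of $B$. Then $x_i^Tv\neq0$, so (C2) provides $k\in K\setminus B$ with $x_k^Tv\ne0$. The expansion of $x_k$ in the basis involves $x_j$, so $j$ precedes $k$ in the scan and $|r_j(\beta)|\le|r_k(\beta)|$.

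Since $x_i^T\beta=\sum_jc_j(y_j-r_j(\beta))$, we obtain $\xi\lesssim1+\sum_{k\in K\setminus B}|r_k(\beta)|$. By Lemma 1, and because $r_k^B$ is fixed,
$$|r_k(\beta)|\,\varphi_\sigma(r_k(\beta))\lesssim\sigma^\gamma(\sigma+|r_k^B|)^{-\gamma}\lesssim(1+\sigma)\varphi_\sigma(r_k^B).$$
Integrating as in (3) gives the second bound. In particular, $0<m_\infty<\infty$.

**Step 2: the region where $R$ is bounded.** Return to the cells of the full data set, and let
$$\Omega:=\{\xi\le\omega/2\}\cup\bigcup_{B\subseteq K}D_B .$$
If $B\subseteq K$, then $\beta_B$ is fixed and $|r_i^B|\ge|y_i|/2$ for $i\in O$. By Lemma 1, $|r_i(\beta)|\gtrsim|y_i|$ on $D_B$ for all $i\in O$. The same clearly holds when $\xi\le\omega/2$. Hence $R\lesssim1$ on $\Omega$.

If $\xi\le\omega/2$ and $\sigma\le\omega$, a Taylor expansion gives
$$R=1+\kappa\,g^T\beta+O\big((1+\sigma+\xi)^2/\omega^2\big).\tag{5}$$
As $|g^T\beta|\le\ell\xi/\omega$, we have for all $(\beta,\sigma)$
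$$|R\,1_\Omega-1|\lesssim\min\{1,(1+\sigma+\xi)/\omega\}.\tag{6}$$

**Step 3: the remaining cells.** We show that
$$\int_{\Omega^c}F\,\mathrm d\beta\lesssim\psi(\sigma)\min\{1,(1+\sigma)/\omega\}^{\kappa}.\tag{7}$$
By Lemma 1, it suffices to bound $T_B(\sigma)\prod_{i\in O}|y_i|^\kappa$ for a basis $B$ containing an outlier. Put
$$N(t):=\#\{i:|r_i^B|>t\},\qquad M(t):=\#\{i\in O:|y_i|>t\},\qquad A':=1+A\big(1+\max_{j\in K}|y_j|\big).$$
Then $\log P_B(\sigma)=\int_\sigma^\infty N(t)\,\mathrm dt/t$.

Fix $t\ge1$ and let $W$ be the span of the $x_j$ with $j\in K$ and $|r_j^B|\le t$. By (2), $|x_i^T\beta_B|\le(A'-1)t$ whenever $x_i\in W$. Thus $N(t)$ counts every outlier with $x_i\in W$ and $|y_i|>A't$. It also counts every non-outlier with $x_i\notin W$. Therefore
$$N(t)\ge M(A't)+\#\{i\in K:x_i\notin W\}-\#\{i\in O:x_i\notin W\}.$$
If $W\ne\mathbb R^p$, choose $v\perp W$ such that $x_i^Tv\ne0$ for every $x_i\notin W$. Condition (C2) then gives $N(t)\ge M(A't)+1$. If $W=\mathbb R^p$, an outlier $i\in B$ satisfies $\omega\le|y_i|=|x_i^T\beta_B|\le A't$. In both cases,
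$$N(t)\ge M(A't)+1\{A't<\omega\}.$$
Integrating, we find for $\sigma\ge1$ that
$$P_B(\sigma)\gtrsim\max(1,\omega/\sigma)\prod_{i\in O}(|y_i|/\sigma).$$
This proves (7) for $\sigma\ge1$.

For $\sigma<1$, choose $\epsilon_0\in(0,1)$ such that every $Z\subseteq K$ that can be fitted with residuals at most $\epsilon_0$ in absolute value is exact. This is possible because there are finitely many $Z$, and the column space of each $X_Z$ is closed.

The set $Z:=\{j\in K:|r_j^B|\le\epsilon_0\}$ is then exact. Outliers with $x_i\in\operatorname{span}(Z)$ have $|r_i^B|\ge\omega-A'>1$, so $N(\epsilon_0)\ge h_*$. Consequently $P_B(\sigma)\gtrsim\sigma^{-h_*}P_B(1)$, and (7) follows from the bound on $P_B(1)$.

**Result (a).** We have $|F-F_\infty|\le F_\infty|R\,1_\Omega-1|+F\,1_{\Omega^c}$. By (4), (6) and (7),
$$\iint\pi|F-F_\infty|\lesssim\int_0^\infty\bar\pi\psi\min\Big\{1,\frac{1+\sigma}\omega\Big\}\mathrm d\sigma\lesssim\frac1\omega+\int_1^\infty\sigma^{-\delta-1}\min\Big\{1,\frac\sigma\omega\Big\}\mathrm d\sigma\asymp\rho(\omega).\tag{8}$$
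This bounds the difference of the normalizing constants and, after normalization, the TV distance. Moreover, $\pi(\cdot\mid y)=\lambda R\,\pi_\infty$, where $\lambda:=m_\infty\prod_{i\in O}f(y_i)/m(y)\to1$. Pointwise convergence now follows from (5).

**Result (b).** By (5) and (6), $\omega|R\,1_\Omega-1-\kappa g^T\beta|$ tends to zero pointwise and is $\lesssim1+\sigma+\xi$. This bound is $\pi_\infty$-integrable by (4), since $\delta>1$.

Likewise, $\omega\min\{1,(1+\sigma)/\omega\}^\kappa$ tends to zero and is at most $1+\sigma$. So (7) gives $\iint\pi F\,1_{\Omega^c}=o(1/\omega)$. By dominated convergence,
$$\pi F/m_\infty=\pi_\infty(1+\kappa g^T\beta)+o(1/\omega)\quad\text{in }L^1 .$$
After normalization, $\pi(\cdot\mid y)-\pi_\infty=\kappa\pi_\infty\,(g^T\beta-\mathbb E[g^T\beta])+o(1/\omega)$ in $L^1$. The TV distance is half the $L^1$ norm.

**Result (c).** Let $\epsilon>0$ be small. For $1\le\sigma\le\epsilon\omega$ and $\|\beta\|\le2\sigma$, we have $R\asymp1$, $\pi_\infty\asymp\sigma^{-\delta-p-1}$, and
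$$\nabla_\beta\log R=\kappa\sum_{i\in O}\frac{r_i(\beta)\,x_i}{\gamma\sigma^2+r_i(\beta)^2}=\kappa g+O(\epsilon/\omega).$$
Let $\hat g:=g/\|g\|$. Since $\|g\|\gtrsim1/\omega$, we can fix $\epsilon$ so that $R(\beta+\sigma\hat g,\sigma)-R(\beta,\sigma)\gtrsim\sigma/\omega$ whenever $\|\beta\|\le\sigma$. Hence
$$|\lambda R(\beta+\sigma\hat g,\sigma)-1|+|\lambda R(\beta,\sigma)-1|\gtrsim\sigma/\omega .$$
Integrating over $\|\beta\|\le\sigma$ and $1\le\sigma\le\epsilon\omega$ gives
$$\iint\pi_\infty|\lambda R-1|\gtrsim\omega^{-1}\int_1^{\epsilon\omega}\sigma^{-\delta}\,\mathrm d\sigma\asymp\rho(\omega).$$

**Result (d).** If $X_K$ has rank less than $p$, then $m_\infty=\infty$. Otherwise, if (C1) fails, Proposition 1 applied to $K$ with $q+\gamma\ell$ in place of $q$ gives $m_\infty=\infty$.

Suppose that (C3) fails. Let $Z$ attain $h_*$, and let $\beta_0$ fit $Z$ exactly. Choose $v\perp\operatorname{span}(Z)$ with $x_i^Tv\ne0$ for all $x_i\notin\operatorname{span}(Z)$. Set $y_i=x_i^T(\beta_0+tv)$ for the outliers outside that span, set $y_i=t$ for the other outliers, and let $t\to\infty$. Then $h(y)\le h_*$, and the posterior is improper by Proposition 1.

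Suppose that (C2) fails at $v$. Set $y_i=t\,x_i^Tv$ for the outliers with $x_i^Tv\ne0$, and $y_i=t$ for the other outliers. On $E:=\{\|\beta\|\le1,\ 1\le\sigma\le2\}$, we have $L\asymp t^{-\kappa\ell}$. On $E+(tv,0)$, all residuals are $O(t)$ and at most $\ell$ of them are unbounded, so $L\gtrsim t^{-\kappa\ell}$.

Weak convergence to $\pi_\infty$ would keep the posterior probability of $E$ away from zero. The same would then hold for $E+(tv,0)$, which contradicts tightness. ∎

The next lemma treats the setting of Section 4 with a known scale.

**Lemma 2.** *Let $\Psi_t(z;a'):=c^h\sum_{v\in V}w_vL_{S_v}(z-tv,1;a')$. As $t\to\infty$ and $a''\to a'$,*
$$\int\big|t^{\kappa h}L(z,1;a''+tb)-\Psi_t(z;a')\big|\,\mathrm dz\to0 .$$

*Proof of Lemma 2.* For a basis $B$, let $v_B:=X_B^{-1}b_B$ and $h_B:=\#\{i:b_i\ne x_i^Tv_B\}$. Then $h_B\ge h$, with equality exactly when $v_B\in V$. For the responses $a''+tb$, $h_B$ of the residuals $r_i^B$ are of order $t$. So (3) gives, on $D_B$,
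$$t^{\kappa h}L(z,1;a''+tb)\lesssim t^{-\kappa(h_B-h)}\prod_{j\in B}f\big(a_j''-x_j^T(z-tv_B)\big).$$
Consider the integral of the left side outside the balls $\|z-tv\|\le M$, $v\in V$. Its upper limit tends to zero as $M\to\infty$. The same is true for $\Psi_t$, because each $S_v$ contains a basis.

On the ball centred at $tv$, we have $t^\kappa f(a_i''+tb_i-x_i^Tz)\to c\,|b_i-x_i^Tv|^{-\kappa}$ uniformly for $i\notin S_v$. The difference between $t^{\kappa h}L$ and the term of $\Psi_t$ indexed by $v$ thus tends to zero uniformly on that ball. The other terms of $\Psi_t$ have vanishing integrals there. ∎

*Proof of Theorem 2.* Each $r_i^B$ is an affine function of $\omega$. For large $\omega$, it is therefore identically zero, a non-zero constant, or of order $\omega$. So $h(y)$ eventually equals a constant $h'\ge h$, and Proposition 1 gives $0<\nu<\kappa h'$.

Every basis has at least $h'$ residuals bounded away from zero, of which at least $h$ are of order $\omega$. By Lemma 1,
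$$\omega^{\kappa h}\sigma^{q-1}\int L\,\mathrm d\beta\lesssim\begin{cases}\sigma^{\kappa h'-\nu-1}&\text{if }\sigma\le1,\\ \sigma^{-\delta_b-1}\min(1,\omega/\sigma)^{\kappa h}&\text{if }\sigma>1.\end{cases}\tag{9}$$
Put $z:=\beta/\sigma$ and $t:=\omega/\sigma$. In the variables $(z,\sigma)$, the unnormalized posterior density multiplied by $\omega^{\kappa h}$ is
$$\sigma^{-\delta_b-1}\,t^{\kappa h}L(z,1;a/\sigma+tb).\tag{10}$$

**Result (a).** For fixed $\sigma$, Lemma 2 shows that (10) differs from $\sigma^{-\delta_b-1}\Psi_t(z;a/\sigma)$ by $o(1)$ in $L^1(\mathrm dz)$. Since $\delta_b>0$, (9) bounds the $z$-integral of (10) by a fixed integrable function of $\sigma$. The $z$-integral of the approximation does not depend on $\omega$, so it obeys the same bound.

By dominated convergence, the difference tends to zero in $L^1(\mathrm dz\,\mathrm d\sigma)$. In the original variables, the approximation is
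$$c^h\sum_{v\in V}w_v\,\sigma^{q-1+\gamma h}L_{S_v}(\beta-\omega v,\sigma;a).$$
All the claims follow by integration and normalization.

**Result (b).** Here $\kappa h=\nu>0$. By (9), the integral of (10) over $\sigma\notin(1,\omega)$ is $O(1)$. On $(1,\omega)$, put $\sigma=\omega^u$, so that $\mathrm d\sigma/\sigma=(\log\omega)\,\mathrm du$.

For fixed $u\in(0,1)$, we have $t\to\infty$ and $a/\sigma\to0$. By Lemma 2, $t^{\kappa h}L(z,1;a/\sigma+tb)-\Psi_t(z;0)\to0$ in $L^1(\mathrm dz)$. These norms are bounded uniformly in $u$ by (9), so the convergence holds in $L^1(\mathrm dz\,\mathrm du)$. Finally, $\int\Psi_t(z;0)\,\mathrm dz=c^h\sum_vw_vJ_v$ and $\sigma tv=\omega v$, which gives the result.

**Result (c).** We have $0<\nu<\kappa h$, so $m(b)<\infty$ by Proposition 1. In the variables $(\beta',s):=(\beta,\sigma)/\omega$, the unnormalized posterior density multiplied by $\omega^\nu$ is $s^{q-1}L(\beta',s;b+a/\omega)$.

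By (9), its integral over $s\le1/\omega$ is $O(\omega^{\delta_b})$, which tends to zero. For $s>1/\omega$, its integral in $\beta'$ is $\lesssim s^{-\delta_b-1}\min(1,1/s)^{\kappa h}$, which is integrable on $(0,\infty)$.

Since $\log f$ is Lipschitz, $L(\beta',s;b+a/\omega)/L(\beta',s;b)\to1$ uniformly in $\beta'$ for fixed $s$. Dominated convergence gives convergence in $L^1$ to $s^{q-1}L(\beta',s;b)$. ∎

*Proof of Theorem 3.* We indicate the degrees of freedom by a subscript and put $Y:=\prod_{i\in O}|y_i|$. For $\gamma\ge\gamma'>0$, Bernoulli's inequality gives
$$(1+z^2/\gamma)^{(\gamma+1)/(\gamma'+1)}\ge1+z^2/(\gamma'+1).$$
Since $\sup_\gamma f_\gamma(0)<\infty$, we have $f_\gamma\lesssim f_{\gamma'}$, and hence
$$m_\gamma(y)\le C(\gamma')\,m_{\gamma'}(y)\qquad\text{for all }\gamma\ge\gamma'\text{ and all }y.\tag{11}$$

**Result (a).** Choose $\gamma_1>\gamma_0$ at which (C1) still holds. Then all three conditions hold on $I:=[\gamma_0,\gamma_1]$. In the proof of (8), the numbers $A$, $A'$ and $\epsilon_0$ do not involve $\gamma$, and the other constants are bounded on $I$. Also, $\psi$ is largest at $\gamma_0$ for $\sigma\le1$ and at $\gamma_1$ for $\sigma>1$. So $\iint\pi|F_\gamma-F_{\infty,\gamma}|\to0$ uniformly on $I$.

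Uniformly on $I$, we have $F_{\infty,\gamma}\asymp\sigma^{\gamma n}\prod_{i\in K}(\sigma+|r_i(\beta)|)^{-\gamma-1}$, and the logarithm of the right side is affine in $\gamma$. Therefore $F_{\infty,\gamma}\lesssim F_{\infty,\gamma_0}+F_{\infty,\gamma_1}$. By dominated convergence, $\gamma\mapsto\pi F_{\infty,\gamma}$ is continuous in $L^1$. It follows that $m_\gamma(y)\asymp Y^{-\gamma-1}$ uniformly on $I$.

For $\gamma'\in(\gamma_0,\gamma_1]$, (11) and the definition of $\gamma_0$ give
$$\int_{\gamma>\gamma'}m_\gamma(y)\,G(\mathrm d\gamma)\lesssim Y^{-\gamma'-1},\qquad\int m_\gamma(y)\,G(\mathrm d\gamma)\gtrsim Y^{-(\gamma_0+\gamma')/2-1}.$$
Hence $\gamma\to\gamma_0$ in posterior probability. The posterior of $(\beta,\sigma)$ is a mixture of the posteriors with fixed $\gamma$. The uniform convergence and the continuity just shown identify its limit.

**Result (b).** The hypotheses of Theorem 2(c) hold at every $\gamma\ge\gamma_0$, so the $L^1$ convergence in its proof holds at each such $\gamma$. By (11), the $L^1$ errors are $\lesssim\omega^\nu m_{\gamma_0}(y)+m_{\gamma_0}(b)$, which is bounded. Apply dominated convergence with respect to $G$.

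**Result (c).** Here $\nu=n-p$. For every basis $B$, the $\nu$ residuals $r_i^B$, $i\notin B$, are bounded away from zero. If $B\subseteq K$, exactly $\ell$ of them are of order $\omega$. Otherwise $X_B^{-1}b_B\ne0$, and since $V=\{0\}$, at least $\ell+1$ of them are. Bases of the second kind exist, so $\nu\ge\ell+1$ and $|K|\ge p+1$.

Fix $\gamma_1\le1/(\nu+1)$ such that $G'(\gamma)\lesssim\gamma^{\alpha-1}$ on $(0,\gamma_1]$. At $\gamma_1$, the posterior is proper and $\delta_b=\nu-\ell-\gamma_1\ell>0$. By (11) and Theorem 2(a), the unnormalized mass of $\{\gamma>\gamma_1\}$ is
$$O\big(\omega^{-(1+\gamma_1)\ell}\big).\tag{12}$$

On $\{\gamma\le\gamma_1\}$, put $\tau:=\sqrt\gamma\,\sigma$, $u:=\tau^\gamma$ and $t:=\gamma\log\omega$. Then
$$\varphi_\sigma(r)=\tilde c\,u\,(\tau^2+r^2)^{-\kappa/2},\qquad\tilde c:=\frac{\Gamma((\gamma+1)/2)}{\sqrt\pi\,\Gamma(\gamma/2)}\sim\frac\gamma2\quad\text{as }\gamma\to0.$$
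Let $H:=\tilde c^{-\nu}YL$. Since $\mathrm d\sigma/\sigma=\mathrm du/(\gamma u)$, the unnormalized posterior density of $(\beta,t,u)$ is
$$C_\omega\,\eta(\gamma)\,t^{\nu+\alpha-2}\,u^{-1}H,\qquad C_\omega\asymp\omega^{-\ell}(\log\omega)^{-(\nu+\alpha-1)}.\tag{13}$$
Here $C_\omega$ depends only on $\omega$, and $\eta$ is bounded with $\eta(\gamma)\to1$ as $\gamma\to0$. For each basis $B$,
$$H=Q_B\prod_{j\in B}\varphi_\sigma(r_j(\beta)),\qquad Q_B:=u^\nu Y\prod_{i\notin B}\big(\tau^2+r_i(\beta)^2\big)^{-\kappa/2}.$$

We first find a dominating function. On $D_B$, Lemma 1 shows that $\ell$ factors in the last product are $\lesssim\omega^{-\kappa}$ and that one further factor is $\lesssim\max(1,\tau)^{-1}$. The others are $\lesssim1$. The constants are uniform in $\gamma\le\gamma_1$, so
$$Q_B\lesssim e^{-\ell t}u^\nu\max(1,u)^{-1/\gamma}\le e^{-\ell t}\min(u^\nu,u^{-1})\qquad\text{on }D_B.\tag{14}$$
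The same bounds hold for $\int H\,\mathrm d\beta$. After multiplication by $t^{\nu+\alpha-2}u^{-1}$, the last one is integrable in $(t,u)$.

Now fix $(t,u)$ and let $\omega\to\infty$, so that $\gamma\to0$. If $u>1$, then $\int H\,\mathrm d\beta\to0$ by (14). If $B\not\subseteq K$, then $Q_B\lesssim u^\nu/\omega$ on $D_B$, so this cell is negligible.

It remains to treat $u<1$ and $B\subseteq K$. For a bounded continuous function $\chi$,
$$\int_{D_B}\chi H\,\mathrm d\beta=|\det X_B|^{-1}\,\mathbb E\big[(\chi\,Q_B\,1_{D_B})(\beta_B-X_B^{-1}\zeta)\big],$$
where $\zeta$ has $p$ independent coordinates with density $\varphi_\sigma$. As $\tau=u^{1/\gamma}\to0$, for every fixed $z>0$,
$$\mathbb P(|\zeta_j|>z)=(1+o(1))\,2\tilde c\,u\,z^{-\gamma}/\gamma\to u .$$
Take a small $\epsilon>0$ and a large $z>1$, and split the expectation into three parts.

- The event $\|\zeta\|_\infty\le\epsilon$ has probability tending to $(1-u)^p$. On it, $\beta\in D_B$, and $Q_B$ converges uniformly to $u^\nu e^{-\ell t}\prod_{i\in K\setminus B}|r_i(\beta)|^{-1}$.
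- The event $\epsilon<\|\zeta\|_\infty\le z$ has probability tending to zero, and $Q_B1_{D_B}$ is bounded by (14).
- On the event $\|\zeta\|_\infty>z$, we have $Q_B1_{D_B}\lesssim1/z$. Indeed, any $p$ covariate vectors are independent, so on $D_B$ the set $B$ indexes the $p$ smallest absolute residuals. The residuals in the non-empty set $K\setminus B$ thus exceed $z$ in absolute value.

Letting $\epsilon\to0$ and $z\to\infty$, we obtain
$$\int\chi H\,\mathrm d\beta\to e^{-\ell t}u^\nu(1-u)^p\sum_{B\subseteq K}W_B\,\chi(\beta_B).$$

By (14) and dominated convergence, the measure (13) divided by $C_\omega$ converges weakly. Its limit puts density
$$W_B\;t^{\nu+\alpha-2}e^{-\ell t}\;u^{\nu-1}(1-u)^p,\qquad t>0,\ 0<u<1,$$
on $\beta=\beta_B$, for each basis $B\subseteq K$. The mass (12) is $o(C_\omega)$ and can be ignored. Normalization gives the stated independent laws for $(\beta,t,u)$. Finally, $\sigma^\gamma=u\,\gamma^{-\gamma/2}$, and $\gamma^{-\gamma/2}\to1$ in posterior probability. ∎
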